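# On the number of measurements needed by mixed $l_2/l_q$ ($0<q<1$) IRLS for long uneven blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

When blocks are long, mixed $l_2/l_q$ minimization recovers a signal with $k$ non-zero blocks of length at most $d$ from a constant multiple of $kd$ Gaussian measurements. Wang, Wang and Xu proposed an Iteratively Reweighted Least-Squares (IRLS) algorithm for this problem, and their experiments with uneven blocks suggest that it improves as $q$ decreases. In this article, we show how far these two statements can hold for the algorithm. We consider noiseless Gaussian measurements of a signal in $\mathbb R^N$, with a fixed number of blocks whose lengths grow in proportion to the number $M$ of measurements. Let $\kappa$ be the ratio of the largest block length to the smallest, and let
$$H(q)=\sum_{t\ge1}\frac{1-q}{(2-q)^t-1}.$$
Suppose that $N\ge3M$, that $k$ is at least of order $\log\log\kappa$, and that $2kd\le M\le c(q)\,kd\,\kappa^{1/H(q)}$. We construct a partition and a support on which the algorithm, with high probability, permanently loses whole blocks of a signal with standard normal entries. Conversely, if the longest zero blocks have total length at least $2M$, then $C(q,N/M)\,kd\,\kappa^{1/H(q)}$ measurements suffice. In this class we also determine the dependence on $N/M$, up to a factor depending only on $q$. The sharp exponent $1/H(q)$ strictly increases as $q$ decreases.

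**Keywords:** Block-sparse recovery, Compressed sensing, Uneven blocks, IRLS, Lower bound

## 1 Introduction

Compressed sensing (CS) reconstructs a signal from a number of measurements governed by its information content. A practical guarantee of this kind has two parts. Some optimization problem must have the signal as its solution, and some algorithm must find that solution. For non-convex problems, the second part can require many more measurements than the first.

For block-sparse signals, the first part is well understood. Eldar and Mishali [2] proved that $l_2/l_1$ minimization is exact under the block restricted isometry property (block-RIP) with $\delta_{2k}<\sqrt2-1$. Wang, Wang and Xu [1] obtained the condition $\delta_{2k}<1/2$ for $l_2/l_q$ minimization with small $q$, and Li and Chen [3] later gave sharp high-order conditions for $q=1$. Stojnic et al. [4] studied Gaussian matrices with long blocks, and Dirksen and Ullrich [5] proved a lower bound of the correct order for every matrix. For long blocks of length $d$, these works place the number of measurements at order $kd$. The block-RIP guarantees remain valid if some of the blocks are shortened.

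The second part is usually handled by IRLS, which goes back in this setting to the FOCUSS method of Gorodnitsky and Rao [6]. Chartrand and Yin [7] found experimentally that gradual smoothing helps it to avoid wrong solutions. Daubechies et al. [8] proved, under null space conditions, global convergence for $q=1$ and local superlinear convergence for $q<1$. Lai et al. [9] treated the regularized problem, and the algorithm of [1] is a block version of theirs. For $q=1$, Aravkin et al. [10] constructed a failure example, using a special starting point and a null space constant close to one, and Kümmerle et al. [11] proved a global linear rate for a modified smoothing rule. Kaushik et al. [12] computed the exact asymptotics of any fixed number of reweighted steps, including grouped ones, when each step uses a fresh Gaussian matrix.

It is also known that block lengths matter. Yuan and Lin [13] weighted the group Lasso by block size, and Huang and Zhang [14] observed that it can suffer from uneven groups. However, we know of no result that determines how the number of measurements needed by non-convex IRLS depends on the block lengths.

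The experiments of [1] use Gaussian matrices, standard normal non-zero entries and, for the most part, uneven blocks. The authors report better recovery for smaller $q$ and point out that a theoretical explanation is missing. This article studies that model in the limit of long blocks, with one matrix used at every step and no bound on the number of iterations. We prove that uneven blocks can force the algorithm to use polynomially more measurements than the minimization problem needs. We find the exact exponent under a condition on the zero blocks, and it gets worse as $q$ decreases.

Sections 2 and 3 describe the model and the algorithm. Section 4 proves the lower bound, and Section 5 proves the matching upper bound. Section 6 concludes the article.

## 2 Block-sparsity with uneven blocks

Let $x\in\mathbb R^N$ consist of blocks $x[1],\dots,x[m]$ of lengths $d_1,\dots,d_m$. The set $T$ of non-zero, or *active*, blocks has $k\ge1$ elements. We observe $y=\Phi x$, where $\Phi\in\mathbb R^{M\times N}$ has independent $N(0,1)$ entries and is independent of $x$.

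**Definition 1.** A *design* consists of fixed $m$ and $T$ and numbers $\mu_1,\dots,\mu_m>0$. We let $M\to\infty$ with
$$d_j/M\to\mu_j,\qquad \|x[j]\|_2^2/M\to s_j^2\ \text{ in probability},$$
where $s_j>0$ for $j\in T$. The signal is *standard* if its active entries are independent $N(0,1)$ variables. In that case $s_j^2=\mu_j$ on $T$.

"With high probability" means with probability tending to one in this limit. We write $\mu(S)=\sum_{j\in S}\mu_j$ for the *mass* of a set of blocks, and
$$\mu=\max_j\mu_j,\qquad \kappa=\frac{\mu}{\min_j\mu_j},\qquad \rho=\sum_j\mu_j,\qquad R=\frac1{k\mu}.$$
Thus $\rho$ is the limit of $N/M$, and $R$ is the limit of $M/(kd)$ for $d=\max_jd_j$. We always assume $\rho>1$. A design is *non-resonant* if no set of blocks has mass exactly $1$.

We use the following estimate [15]. For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix lie in
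$$[\sqrt a-\sqrt b-s,\ \sqrt a+\sqrt b+s] \tag{1}$$
with probability at least $1-2e^{-s^2/2}$. Since $m$ is fixed, (1) can be applied to all unions of column blocks at once.

## 3 The IRLS algorithm

Fix $0<q<1$ and put $p=2-q\in(1,2)$. The algorithm of [1] has fixed parameters $\tau\ge0$ and $\alpha\in(0,1)$, and a sparsity estimate $k\le\hat k<m$.

**Algorithm 1** ([1]). Start from the minimum-norm least-squares solution $x^{(0)}$ and $\epsilon_0=1$. For $t\ge0$, set
$$x^{(t+1)}=\arg\min_z\ q\sum_{j=1}^m\frac{\|z[j]\|_2^2}{(\epsilon_t^2+\|x^{(t)}[j]\|_2^2)^{p/2}}+\frac1\tau\|y-\Phi z\|_2^2,$$
$$\epsilon_{t+1}=\min\{\epsilon_t,\ \alpha\,r(x^{(t+1)})_{\hat k+1}/N\},$$
where $r(z)_{\hat k+1}$ is the $(\hat k+1)$th largest block norm of $z$.

We include $\tau=0$, which means the constraint $\Phi z=y$. The iteration is allowed to run forever, and a block whose denominator vanishes is held at zero. Our lower bound covers every iterate, so it applies to any stopping rule.

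For the proofs, put $A=\Phi/\sqrt M$, $v=x/\sqrt M$, $z^{(t)}=x^{(t)}/\sqrt M$ and $\bar\epsilon_t=\epsilon_t/\sqrt M\le M^{-1/2}$. Let
$$D_j=(\bar\epsilon_t^2+\|z^{(t)}[j]\|_2^2)^{p/2},\qquad \lambda=q\tau M^{-1-p/2}\to0 .$$
Then $z^{(t+1)}$ minimizes
$$\sum_j\|z[j]\|_2^2/D_j+\|A(z-v)\|_2^2/\lambda. \tag{2}$$
Let $D$ be the diagonal matrix equal to $D_j$ on block $j$. Whenever the inverse exists,
$$z^{(t+1)}=DA^{\top}f,\qquad A(v-z^{(t+1)})=\lambda f,\qquad f=(ADA^{\top}+\lambda I)^{-1}Av. \tag{3}$$

## 4 A necessary number of measurements

Write $[t]=(p^t-1)/(p-1)$, so that $[0]=0$ and $[t+1]=1+p[t]$. Define
$$H(q)=\sum_{t\ge1}\frac1{[t]},\qquad h_l=\sum_{t>l}\frac1{[t]},\qquad g_l=\sum_{t\ge l}\frac1{p[t][t+1]},$$
$$\Psi_q(\kappa,\rho)=\inf_{l\ge1}\big(\kappa\rho^{2g_l}\big)^{1/(1+h_l)}.$$
We have $1+h_1=H(q)$ and $g_1\le1$, and both $h_l$ and $g_l$ decrease to zero. Hence
$$\kappa^{1/H(q)}\le\Psi_q(\kappa,\rho)\le\min\{\kappa,\ (\kappa\rho^2)^{1/H(q)}\}, \tag{4}$$
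and $\Psi_q(\kappa,\rho)\to\kappa$ as $\rho\to\infty$.

**Theorem 1 (Failure).** *Let $0<q<1$, $\rho\ge3$ and $\kappa\ge2$. Put*
$$L=\Big\lceil\log_p\frac{\log_2\kappa}{1-q}\Big\rceil,\qquad c(q)=\frac{4^{-1/(1-q)^2}}{2916}.$$
*Suppose that $k\ge2L+6$ and*
$$2\le R\le c(q)\,\Psi_q(\kappa,\rho).$$
*Then there is a design with parameters $k,\kappa,\rho,R$, whose zero blocks all have the same mass, such that the following hold for a standard signal.*

*(a) Let $i$ be an active block of mass $\mu/\kappa$. For every $\eta>0$ there is a $t_\eta$ such that, with high probability,*
$$\|x^{(t)}[i]\|_2\le\eta\|x[i]\|_2\quad\text{for all }t\ge t_\eta.$$

*(b) There is a $c_0>0$, independent of $M$ and $\tau$, such that $\inf_{t\ge0}\|x^{(t)}-x\|_2\ge c_0\|x\|_2$ with high probability.*

**Remark 1.** By (1), the matrix $A$ has $\delta_{2k}\le(1+\sqrt{2/R})^2-1+o(1)$ with high probability. For $R\ge60$ this is below $\sqrt2-1$, so $l_2/l_1$ minimization recovers every block $k$-sparse signal [2]. So does $l_2/l_q$ minimization for every $q<1$, by the argument of [16]. Indeed, the ordered block norms $u_1\ge u_2\ge\cdots$ of a non-zero null vector satisfy
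$$\sum_{j\le k}u_j^q\le u_k^{q-1}\sum_{j\le k}u_j<u_k^{q-1}\sum_{j>k}u_j\le\sum_{j>k}u_j^q .$$
Theorem 1 allows $R$ to be arbitrarily large. The algorithm therefore fails on typical matrices and entries even when the signal is the unique global minimizer and $\delta_{2k}$ is arbitrarily small.

The proof needs three lemmas. The first uses the following deterministic recursion. Start from $\pi_{j,0}=1/\rho$, and define
$$Q_t=\sum_j\mu_j\pi_{j,t}(1-\pi_{j,t}),\qquad \gamma_t^2=\frac1{Q_t}\sum_{j\in T}(1-\pi_{j,t})^2s_j^2, \tag{5}$$
$$u_{j,t}=\pi_{j,t}\sqrt{s_j^2+\mu_j\gamma_t^2},\qquad \pi_{j,t+1}=\frac{u_{j,t}^p}{u_{j,t}^p+\theta_{t+1}}. \tag{6}$$
Here $\theta_{t+1}>0$ is the unique number for which $\sum_j\mu_j\pi_{j,t+1}=1$. All these quantities are positive, and $Q_t\le1$.

A single step of this recursion is the known formula for weighted minimum-norm interpolation; see [17,18] and, for reweighting with fresh matrices, [12]. We include a proof in the form needed here.

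**Lemma 1.** *For every fixed $t$, in probability,*
$$\|z^{(t)}[j]\|_2\to u_{j,t},\qquad \|z^{(t)}-v\|_2\to\gamma_t,\qquad \|A(z^{(t)}-v)\|_2\to0 .$$

*Proof.* First take $\lambda=0$ and deterministic weights $D_j>0$. Put $\pi_j=D_j/(D_j+\theta)$, with $\theta$ chosen so that $\sum_j\mu_j\pi_j=1$. Define $Q$ and $\gamma$ as in (5). Let $G=ADA^{\top}$ and $z=DA^{\top}G^{-1}Av$. The matrix $P=D^{1/2}A^{\top}G^{-1}AD^{1/2}$ is an orthogonal projection of rank $M$.

For a column $a$ of $A$ in block $j$, put $G_a=G-D_jaa^{\top}$. The corresponding diagonal entry of $P$ is
$$\frac{D_ja^{\top}G_a^{-1}a}{1+D_ja^{\top}G_a^{-1}a}.$$
By (1), all the norms $\|G_a^{-1}\|$ are bounded with high probability. The matrix $G_a$ is independent of $a$, and $|\operatorname{tr}G_a^{-1}-\operatorname{tr}G^{-1}|\le\|G_a^{-1}\|$. Exponential concentration of Gaussian quadratic forms therefore gives
$$\max_a\big|a^{\top}G_a^{-1}a-M^{-1}\operatorname{tr}G^{-1}\big|\to0.$$
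The identity $\operatorname{tr}P=M$ now forces $M^{-1}\operatorname{tr}G^{-1}\to1/\theta$. Hence the diagonal blocks of $P$ satisfy $d_j^{-1}\operatorname{tr}P_{jj}\to\pi_j$.

By rotation invariance, we may give the blocks of $v$ independent uniform directions. Conditionally on $A$ and on the block norms, a quadratic form $v^{\top}Bv$ with bounded $\|B\|$ then has mean $\sum_j\|v[j]\|_2^2d_j^{-1}\operatorname{tr}B_{jj}$ and variance $O(1/M)$. Taking $B=D^{1/2}PD^{-1/2}$ and $B=D^{-1/2}PD^{-1/2}$ gives
$$\langle z,v\rangle\to\sum_j\pi_js_j^2,\qquad F:=\min_{Az'=Av}\sum_j\frac{\|z'[j]\|_2^2}{D_j}\to\sum_j\frac{s_j^2}{D_j+\theta}.$$

The function $F$ is concave in $1/D_j$, and $\|z[j]\|_2^2$ lies between its right and left difference quotients. Thus $\|z[j]\|_2^2$ converges to the derivative of the limit with respect to $1/D_j$. Since $\partial\theta/\partial D_j=\mu_j(1-\pi_j)^2/Q$, this derivative is $\pi_j^2(s_j^2+\mu_j\gamma^2)$. Consequently,
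$$\|z-v\|_2^2\to\sum_j(1-\pi_j)^2s_j^2+\gamma^2\sum_j\mu_j\pi_j^2=Q\gamma^2+(1-Q)\gamma^2=\gamma^2 .$$

Equal weights give the case $t=0$. On the event that the singular values of $A$ lie in a fixed compact subset of $(0,\infty)$, the vectors in (3) are bounded and Lipschitz in $(D_1,\dots,D_m,\lambda)$ on compact subsets of $(0,\infty)^m\times[0,1]$, uniformly in $M$. If the lemma holds at time $t$, the random weights converge to the positive numbers $u_{j,t}^p$. We may replace them by these limits and $\lambda$ by zero, which proves the lemma at time $t+1$. ∎

Lemma 1 controls only finitely many steps. The next lemma controls all later ones.

**Lemma 2.** *Let the design be non-resonant, and suppose that $u_{i,t}\to0$ for some $i\in T$. Then conclusions (a), for this block $i$, and (b) of Theorem 1 hold.*

*Proof.* Write $A_S$ for the columns of the blocks in $S$. There are constants $c_1,C_1>0$ such that, with high probability, $\|A\|\le C_1$, $\|v\|_2\le C_1$, and the following hold for every $S$:

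- if $\mu(S)>1$, then $A_SA_S^{\top}\succeq c_1I$;
- if $\mu(S)<1$ and $i\notin S$, then $\operatorname{dist}(Av,\operatorname{range}A_S)\ge c_1$.

The first property follows from (1). For the second, $A_{S^c}v_{S^c}$ is a Gaussian vector independent of $A_S$. The squared distance thus tends to $(1-\mu(S))\sum_{j\notin S}s_j^2>0$.

Choose $c>0$ with $c(1+C_1\sqrt m)<c_1$. Let $0<\eta\le c$, and suppose that
$$\|z^{(t)}[i]\|_2\le\eta,\qquad \|A(z^{(t)}-v)\|_2\le c. \tag{7}$$
The set $S=\{j:\|z^{(t)}[j]\|_2>c\}$ omits $i$, and $\operatorname{dist}(Av,\operatorname{range}A_S)<c_1$. By non-resonance, $\mu(S)>1$. Hence $ADA^{\top}\succeq c^pc_1I$, and (3) yields
$$\|z^{(t+1)}[i]\|_2\le C(M^{-1}+\eta^2)^{p/2},\qquad \|A(z^{(t+1)}-v)\|_2\le C\lambda,$$
with $C$ independent of $t$, $\eta$ and $M$.

Because $p>1$, condition (7) is preserved at every step when $\eta$ is small and $M$ is large. By Lemma 1, it holds with high probability at any fixed time for which $u_{i,t}<\eta$. Since $\|v[i]\|_2\to s_i>0$, this proves (a). Part (b) follows from (a) with $\eta=1/2$, together with $\gamma_t>0$ at the finitely many earlier times. ∎

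The last lemma describes a decreasing sequence of scales that will be used for both theorems.

**Lemma 3.** *Let $0<\delta<1$ and $0<\omega\le1$. Let $n$ be the least positive integer with $\delta\rho^{1/(p[n])}\le1$, and put $\delta_t=\delta\omega^{\max(t-n,0)}$. Set $\sigma_0=1$, $\sigma_1=\dots=\sigma_n=\delta$ and $e_0=\dots=e_{n-1}=1$. For $t\ge n$, set*
$$e_t=\sigma_t\rho^{1/(p[t])},\qquad \sigma_{t+1}=\sigma_t\big(\delta_t\rho^{1/(p[t])}\big)^{1/[t+1]}.$$
*Write $W_t(a)=(a/\sigma_t)^{p[t]}$. Then:*

*(i) $W_0=1$ and $W_{t+1}(a)=\big(aW_t(a)/(\delta_te_t)\big)^p$;*

*(ii) $\delta_te_t\le\sigma_{t+1}\le\sigma_t\le e_t\le1$;*

*(iii) $W_t(e_t)\le\rho$, with equality for $t\ge n$;*

*(iv) with $S(\delta)=\min_{l\ge1}\delta^{1+h_l}\rho^{g_l}$, the limit $\sigma_\infty$ satisfies*
$$\omega^{p/(p-1)^2}S(\delta)\le\sigma_\infty\le S(\delta).$$

*Proof.* The definitions give $\sigma_{t+1}^{[t+1]}=\sigma_t^{p[t]}\delta_te_t$ for every $t\ge0$, which is (i). The factor $\delta\rho^{1/(p[t])}$ exceeds $1$ for $1\le t<n$ and is at most $1$ for $t\ge n$. This gives (ii) and (iii). It also shows that
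$$\delta^{1+h_l}\rho^{g_l}=\delta\prod_{t\ge l}\big(\delta\rho^{1/(p[t])}\big)^{1/[t+1]}$$
is smallest at $l=n$. Thus $\sigma_\infty=S(\delta)\,\omega^{E}$, where
$$0\le E=\sum_{j\ge0}\frac j{[n+j+1]}\le\sum_{j\ge0}jp^{-j}=\frac p{(p-1)^2}.\qquad∎$$

**Proof of Theorem 1.** An active block that has not yet been recovered acts as noise on the shorter ones. We choose the lengths so that, at each step, some blocks are as long as they can be while still unrecovered. This keeps the noise high until the shortest blocks are lost.

*Step 1: the design.* Put $\mu=1/(kR)$, $\delta=\sqrt{k\mu}/27$ and $a_{\min}=\kappa^{-1/2}$. Apply Lemma 3 with $\omega=2^{-1/2}$.

The assumption on $R$ says that $\delta\ge B\,\Psi_q(\kappa,\rho)^{-1/2}$, where $B=2^{1+1/(1-q)^2}$. By the definition of $\Psi_q$, this gives $S(\delta)\ge Ba_{\min}$. Lemma 3(iv) then gives
$$2a_{\min}\le\sigma_\infty\le\delta. \tag{8}$$
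Take the following active blocks:

- $\lceil k/9\rceil$ blocks of mass $\mu$;
- $\lceil2^{-j}k/9\rceil$ blocks of mass $\mu e_{n+j}^2$, for each $0\le j<L$;
- $\lceil k/9\rceil$ blocks of mass $\mu/\kappa$.

By (8) and Lemma 3(ii), these masses lie in $[\mu/\kappa,\mu]$. The number of blocks used is at most $4k/9+L+2\le k-1$. Give one further active block a mass $\xi\in[\mu/\kappa,\mu]$, and give all remaining active blocks mass $\mu$. Then $\mu(T)\le1/R\le1/2$.

Add $m_0=\lceil\rho/\mu\rceil$ zero blocks of common mass
$$\mu_*=(\rho-\mu(T))/m_0\in[\mu/2,\mu].$$
A set containing no zero block has mass at most $1/2$, and a set containing all of them has mass at least $5/2$. The mass of any other set is a non-constant affine function of $\xi$. We can therefore choose $\xi$ so that the design is non-resonant.

*Step 2: one iteration.* All zero blocks have the same values in (6), and we mark these values by $*$. Define
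$$o_{j,t}=\frac{\pi_{j,t}}{1-\pi_{j,t}},\qquad w_{i,t}=\frac{o_{i,t}}{o_{*,t}}.$$
Then
$$w_{i,0}=1,\qquad w_{i,t+1}=\Big(\frac{u_{i,t}}{u_{*,t}}\Big)^p,\qquad \frac{\pi_{i,t}}{\pi_{*,t}}=w_{i,t}\frac{1-\pi_{i,t}}{1-\pi_{*,t}}. \tag{9}$$
Since $\pi_{*,t}\le1/(\rho-1/2)$ and $\rho\ge3$, we have $\pi_{*,t}\le1/2$ and $o_{*,t}\le2/\rho$. Put $a_i=\sqrt{\mu_i/\mu}$ for $i\in T$. As $s_i^2=\mu_i$, equations (6) and (9) give
$$\frac{u_{i,t}}{u_{*,t}}\le2\sqrt2\,a_iw_{i,t}\sqrt{1+\gamma_t^{-2}}.$$

Suppose that $K$ active blocks $j$ have $a_j=e$ and $w_{j,t}\le\rho$. For these blocks $o_{j,t}\le2$, so $1-\pi_{j,t}\ge1/3$. By (5), $\gamma_t^2\ge K\mu e^2/9$. Since $K\mu e^2\le1$, we get $1+\gamma_t^{-2}\le10/(K\mu e^2)$. Therefore every active block satisfies
$$w_{i,t+1}\le\Big(\frac{9\,a_iw_{i,t}}{e\sqrt{K\mu}}\Big)^p. \tag{10}$$

*Step 3: the first $n+L$ iterations.* We claim that
$$w_{i,t}\le W_t(a_i)\qquad(i\in T,\ 0\le t\le n+L). \tag{11}$$
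This holds at $t=0$. Assume it at a time $t<n+L$. By construction, there are $K$ active blocks with $a_j=e_t$, where $\sqrt{K\mu}/9\ge\delta_t$. They satisfy $w_{j,t}\le W_t(e_t)\le\rho$. Hence (10) and Lemma 3(i) give
$$w_{i,t+1}\le\Big(\frac{a_iW_t(a_i)}{\delta_te_t}\Big)^p=W_{t+1}(a_i).$$

*Step 4: the shortest blocks vanish.* Let $a_i=a_{\min}$ and $t_1=n+L$. By (8), (11) and the choice of $L$,
$$w_{i,t_1}\le2^{-p[t_1]}\le2^{-p^L}\le\kappa^{-1/(p-1)}.$$
Thus $w_{i,t_1}^{\,p-1}\le a_{\min}^2\le(\delta/2)^p$.

All the shortest blocks share the value $w_{i,t}$, and there are at least $k/9$ of them. As long as $w_{i,t}^{\,p-1}\le(\delta/2)^p$, we may apply (10) to these blocks themselves, with $e=a_{\min}$. This gives
$$w_{i,t+1}\le(w_{i,t}/\delta)^p\le2^{-p}w_{i,t}.$$
By induction $w_{i,t}\to0$, and so $\pi_{i,t}\to0$. Moreover, $Q_t\ge(1-\pi_{*,t})(1-\mu(T))\ge1/4$, so $\gamma_t$ is bounded. Hence $u_{i,t}\to0$, and Lemma 2 completes the proof. ∎

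**Remark 2.** The condition on $k$ is needed only for the sharp order. Consider a non-resonant design with $\rho\ge3$, two active blocks of masses $\mu\le1/4$ and $\mu/\kappa$, and zero blocks of mass $\mu$. Apply (10) once using the long active block, and afterwards using the short one. With $\delta=\sqrt\mu/9$, the short block has $w_1\le(\kappa^{-1/2}/\delta)^p$, and $w_{t+1}\le(w_t/\delta)^p$ as long as $w_t\le1$. It is therefore lost whenever $\kappa>(81/\mu)^{(2-q)/(1-q)}$.

## 5 A sufficient number of measurements

We now show that Theorem 1 has the right order. Let $*$ denote a zero block of largest mass $\mu_*$. We consider two conditions, of which the second is weaker:

- **(A)** the zero blocks of mass $\mu_*$ have total mass at least $2$;
- **(A′)** the zero blocks of mass at least $\mu_*/2$ have total mass at least $2$.

The designs of Theorem 1 satisfy (A). In the next theorem the signal need not be standard. Put
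$$\Delta=\max_{i\in T}s_i^2\Big/\min_{i\in T}s_i^2,$$
so that $\Delta\le\kappa$ for a standard signal.

**Theorem 2 (Recovery).** *Let $0<q<1$. Suppose that (A) holds and*
$$R>576\,\Psi_q(\Delta,\rho).$$
*Then there is a constant $C$, independent of $M$ and $\tau$, such that with high probability*
$$\limsup_{t\to\infty}\|x^{(t)}-x\|_2\le C\tau M^{-1-p/2}\|x\|_2 .$$
*In particular, $x^{(t)}\to x$ when $\tau=0$. The same holds under (A′), with $576$ replaced by a constant depending only on $q$ and $\rho$.*

**Remark 3.** Consider standard signals and designs satisfying (A), with $\rho\ge3$, $k\ge2L+6$ and $c(q)\Psi_q\ge2$. The two theorems show that the worst-case number of measurements is
$$M\asymp kd\,\Psi_q(\kappa,\rho),$$
with constants depending only on $q$. For fixed $\rho$, (4) makes this $kd\,\kappa^{1/H(q)}$. For the values $q=0.7,\ 0.5,\ 0.1$ tested in [1], the exponent is about $0.44,\ 0.51,\ 0.61$. As $q\to1$, the series $H(q)$ becomes the harmonic series and the exponent tends to zero. As $q\to0$, the exponent tends to $0.622\ldots$, the reciprocal of the Erdős–Borwein constant $\sum_{t\ge1}(2^t-1)^{-1}$.

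We need two more lemmas. By induction in (6), the value $\pi_{j,t}$ of a zero block is a non-decreasing function of its mass. When $k\mu\le1/2$, we therefore have
$$\sum_{j\notin T}\mu_j\pi_{j,t}\ge\frac12,\qquad \pi_{*,t}\ge\frac1{2\rho}. \tag{12}$$

**Lemma 4.** *If (A) holds and $k\mu\le1/2$, then $Q_t\ge1/4$ for all $t$. If (A′) holds, there is an $\eta=\eta(q,\rho)\in(0,1/2]$ such that $k\mu\le\eta$ implies $Q_t\ge\eta^3/8$ for all $t$.*

*Proof.* By (12), $Q_t\ge(1-\pi_{*,t})/2$. Under (A) we have $\pi_{*,t}\le1/2$, which proves the first statement.

Under (A′) we have $\rho\ge2$. Since $0<p-1<1$, we can choose $0<\eta\le1/\rho$ with
$$\frac{1+\eta}{1+\eta^{p-1}/4}+(\rho+1)\eta<1. \tag{13}$$
Put $\vartheta=\theta_{t+1}/(\sqrt{\mu_*}\gamma_t)^p$. Every zero block satisfies
$$o_{j,t+1}=(\mu_j/\mu_*)^{p/2}\pi_{j,t}^p/\vartheta.$$
Let $Z$ be the set of blocks in (A′), and let $Z_t=\{j\in Z:\pi_{j,t}\ge\eta\}$. We show by induction that $\mu(Z_t)\ge1+\eta$. This holds at $t=0$, because $Z_0=Z$.

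If $\vartheta\le\eta^{p-1}/4$, every $j\in Z_t$ has $o_{j,t+1}\ge2\eta$, so $Z_t\subseteq Z_{t+1}$. Otherwise, every zero block has $\pi_{j,t+1}\le(1+\eta^{p-1}/4)^{-1}$. Suppose in this case that $\mu(Z_{t+1})<1+\eta$. Then $Z_{t+1}\ne Z$, and by monotonicity every zero block outside $Z_{t+1}$ has $\pi_{j,t+1}<\eta$. The sum $\sum_j\mu_j\pi_{j,t+1}=1$ is then at most the left side of (13), a contradiction.

Since $\mu(Z_t)\ge1+\eta$, some $j\in Z_t$ has $\pi_{j,t+1}\le1/(1+\eta)$. For this block, $\eta^p/(2\vartheta)\le o_{j,t+1}\le1/\eta$. Hence $\vartheta\ge\eta^3/2$ and $1-\pi_{*,t+1}\ge\vartheta/(1+\vartheta)\ge\eta^3/4$. Together with $Q_0=1-1/\rho$, this proves the lemma. ∎

The next argument adapts the local convergence proof of [8].

**Lemma 5.** *If $\mu(T)<1$ and $\gamma_t\to0$, then the conclusion of Theorem 2 holds.*

*Proof.* By (1), with high probability every vector $\mathbf h$ satisfies
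$$\|\mathbf h\|_2^2\le C\big(\|\mathbf h_{T^c}\|_2^2+\|A\mathbf h\|_2^2\big).$$
Let $E_t=\|z^{(t)}-v\|_2$. Suppose that $t\ge1$ and $E_t\le\frac12\min_{i\in T}\|v[i]\|_2$. The weights on $T$ are then bounded below. Since $\hat k\ge k$, we have $\bar\epsilon_t\le E_t$, so $D_j\le2E_t^p$ for $j\notin T$.

Put $\mathbf h=z^{(t+1)}-v$. Comparing the values of (2) at $z^{(t+1)}$ and at $v$ gives
$$\sum_{j\notin T}\frac{\|\mathbf h[j]\|_2^2}{D_j}+\frac{\|A\mathbf h\|_2^2}\lambda\le2\sum_{i\in T}\frac{\|v[i]\|_2\|\mathbf h[i]\|_2}{D_i}\le C\|\mathbf h\|_2 .$$
A term with zero denominator has zero numerator and is omitted. It follows that $E_{t+1}\le C'(E_t^p+\lambda)$.

Thus $E_{t+1}\le E_t/2+C'\lambda$ whenever $E_t$ is below a suitable fixed threshold, and for large $M$ the error stays below that threshold. By Lemma 1, the threshold is reached at a fixed time with high probability. Hence $\limsup_tE_t\le2C'\lambda$. ∎

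**Proof of Theorem 2.** Let $Q_-$ be the lower bound for $Q_t$ in Lemma 4. We prove the theorem with the constant $144/Q_-$. This equals $576$ under (A), and in both cases it ensures the bound on $k\mu$ required by Lemma 4.

Put $s_{\max}=\max_is_i$, and now let
$$a_i=\frac{s_i}{s_{\max}},\qquad \delta=12\sqrt{k\mu/Q_-},\qquad b_t=\frac{6\sqrt\mu\,\gamma_t}{s_{\max}}.$$
Then $\delta^{-2}>\Psi_q(\Delta,\rho)\ge1$. Lemma 3 with $\omega=1$ gives
$$\sigma_\infty=S(\delta)<\Delta^{-1/2}=\min_{i\in T}a_i. \tag{14}$$
Equation (5) gives
$$b_t\le\frac\delta2\max_{i\in T}(1-\pi_{i,t})a_i. \tag{15}$$

*Step 1: one iteration.* By (12),
$$\frac12\le\sum_{j\notin T}\frac{\mu_ju_{j,t}^p}{\theta_{t+1}}\le\frac{(\sqrt\mu\gamma_t)^p}{\theta_{t+1}}\sum_{j\notin T}\mu_j\pi_{j,t}^p\le\frac{(\sqrt\mu\gamma_t)^p}{\theta_{t+1}}.$$
Define $o_{i,t}$ and $w_{i,t}$ as before, relative to the block $*$, so that (9) holds. We have $o_{i,t+1}=u_{i,t}^p/\theta_{t+1}$, $u_{i,t}\ge\pi_{i,t}s_i$ and $u_{*,t}\le\pi_{*,t}\sqrt\mu\gamma_t$. Therefore
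$$\pi_{i,t}\ge\tfrac13\ \Longrightarrow\ \min\{o_{i,t+1},w_{i,t+1}\}\ge(a_i/b_t)^p, \tag{16}$$
$$\pi_{i,t}<\tfrac13\ \Longrightarrow\ w_{i,t+1}\ge(a_iw_{i,t}/b_t)^p. \tag{17}$$

*Step 2: comparison with Lemma 3.* We claim that, for every $t$ and every $i\in T$,
$$w_{i,t}\ge W_t(a_i)\qquad\text{or}\qquad o_{i,t}\ge a_i/\sigma_t>1. \tag{18}$$
The first alternative holds at $t=0$. Assume (18) at time $t$.

If $a_i>e_t$, then $t\ge n$. In the first alternative, (12) and Lemma 3(iii) give
$$o_{i,t}\ge\frac{W_t(a_i)}{2\rho}=\frac12\Big(\frac{a_i}{e_t}\Big)^{p[t]}\ge\frac{a_i}{2e_t}.$$
The second alternative gives the same bound, because $\sigma_t\le e_t$. Hence $(1-\pi_{i,t})a_i\le2e_t$. This inequality is trivial when $a_i\le e_t$. By (15) and Lemma 3(ii),
$$b_t\le\delta e_t\le\sigma_{t+1}. \tag{19}$$
There are now three cases.

1. If $\pi_{i,t}<1/3$, the first alternative must hold at time $t$. Then (17), (19) and Lemma 3(i) give it at time $t+1$.
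2. If $\pi_{i,t}\ge1/3$ and $a_i\le\sigma_{t+1}$, then $W_t(a_i)\le1$. So (16) gives $w_{i,t+1}\ge(a_i/(\delta e_t))^p\ge W_{t+1}(a_i)$.
3. If $\pi_{i,t}\ge1/3$ and $a_i>\sigma_{t+1}$, then (16) and (19) give $o_{i,t+1}\ge a_i/\sigma_{t+1}>1$.

This proves (18) and (19) for all $t$.

*Step 3: convergence.* By (14), $W_t(a_i)\to\infty$ for every $i\in T$. By (12), (18) and (19), there is thus a time at which $o_{i,t}\ge1$ for all $i\in T$ and $b_t\le\min_{i\in T}a_i$.

At such a time, (16) gives $o_{i,t+1}\ge a_i/b_t\ge1$, so $(1-\pi_{i,t+1})a_i\le b_t$. By (15), $b_{t+1}\le b_t/2$. Both conditions therefore persist, and $\gamma_t\to0$. Lemma 5 completes the proof. ∎

**Corollary 1.** *Let $0<q<q'<1$ and $\tau=0$. There are designs with $\rho=3$ and arbitrarily large $R$ on which, with high probability, Algorithm 1 recovers a standard signal with exponent $q'$ and fails with exponent $q$.*

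*Proof.* Every term of $H$ after the first is strictly increasing in $q$, so $1/H(q)>1/H(q')$. For large $\kappa$, the number $R=c(q)\kappa^{1/H(q)}$ exceeds $576(9\kappa)^{1/H(q')}$. Take the design of Theorem 1 for the exponent $q$, with $k=2L+6$. By (4), Theorem 2 applies to it with the exponent $q'$. ∎

## 6 Conclusion

In this article, we have determined the order of the number of Gaussian measurements that the IRLS algorithm of [1] needs for long uneven blocks, in the range described in Remark 3. For fixed $N/M$, the worst case is $kd\,\kappa^{1/H(q)}$, whereas order $kd$ suffices for the minimization problem. The block-RIP guarantees of [1] therefore cannot be extended to this algorithm under any positive block-RIP constant. The improvement observed for smaller $q$ also cannot hold for all block partitions.

The results are asymptotic in the block lengths, and the constants have not been optimized, so they do not contradict the small-scale experiments of [1]. The lower bound concerns the unweighted block norm and the rapidly vanishing smoothing used there. It does not cover variants that normalize blocks by their lengths or keep the smoothing comparable to the block norms. It remains to find the corresponding bounds when the active blocks have bounded length, and to decide whether designs violating (A′) can force a larger exponent.

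## Abbreviations

CS: Compressed sensing; FOCUSS: Focal underdetermined system solver; IRLS: Iteratively Reweighted Least-Squares; RIP: Restricted isometry property.
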